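# Quasi-polynomial approximation schemes for the Two-Stage Knapsack problem with independent weights: polynomially bounded data or extra capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two deterministic quasi-polynomial approximation schemes for the Two-Stage Knapsack problem with independent, discretely distributed weights. The first respects the capacity exactly and allows penalties quasi-polynomially larger than the value of the best single item. The second allows arbitrary penalties, provided that every item fits on its own and the capacity may be exceeded by an $\epsilon$-fraction. With exact capacity and arbitrary penalties, ratio $n^{-1+\epsilon}$ is $\mathcal{NP}$-hard. Under the Almost-Exponential Time Hypothesis the first scheme cannot be made polynomial: for unary inputs of length $N$, the best polynomial-time ratio is $2^{-(\log N)^{1/2\pm o(1)}}$.

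**Key words:** stochastic knapsack problem, two-stage, independent weights, approximation scheme, non-approximability

## 1 Introduction and Mathematical Formulation

When the weights in a knapsack problem are random, items may have to be accepted before it is known whether they fit. The *Two-Stage Knapsack problem* ($TSKP$) allows this decision to be repaired. Accepting item $i$ in advance earns $r_i$. After the weights are revealed, an accepted item can be removed at a penalty $d_i>r_i$, and any other item can be added for a reward $\bar r_i\in(0,r_i)$. Writing $r(X)=\sum_{i\in X}r_i$, and likewise for other vectors, the problem is

$$
(TSKP)\qquad \mathrm{OPT}=\max_{X\subseteq\{1,\dots,n\}}\ r(X)+\mathbb E\Big[\max_{T:\ \chi(T)\le c}\ \bar r(T\setminus X)-d(X\setminus T)\Big],
$$

where $c>0$ is the capacity and $\chi_i\ge0$ is the weight of item $i$. **Throughout, the weights are independent**, and each is given by a finite list of rational values and probabilities. The input length is $N$.

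In [12] Kosuch studies distributions with $K$ scenarios. She excludes ratio $K^{-1/2+\epsilon}$ unless $\mathcal P=\mathcal{NP}$. She obtains ratio $\min_i\bar r_i/r_i$ in general, $1/n$ for polynomial $K$, and $\frac12-\epsilon$ for fixed $K$ without removals. One of her motivations is the independent case, where $K$ is exponential. There only the first guarantee applies, and it can be arbitrarily small. In [13] the authors give bounds and a branch-and-bound method for normal weights.

The closest approximation schemes concern the chance-constrained knapsack problem, which has no second stage. In [4,15] both the capacity and the overflow probability are relaxed. In [5] the capacity is exact, but the distributions are restricted and the overflow probability has an additive error. In the $TSKP$ such an error is multiplied by the penalties. Moreover, rewards and penalties may almost cancel. We know of no published approximation scheme for the $TSKP$ with independent weights.

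We measure penalties against the single-item value used in [12]:

$$
R=\max_i\max\{\bar r_i\,\mathbb P(\chi_i\le c),\ r_i-d_i\,\mathbb P(\chi_i>c)\}\le\mathrm{OPT},\qquad \Delta=\max_i d_i/R .
$$

If $R=0$, no item ever fits, so we assume $R>0$. If every item *fits on its own*, meaning that $\chi_i\le c$ always, then $\Delta\le\max_i d_i/r_i$. If all numerators and denominators are written in unary, then $\Delta\le N^3$.

Our main results are two schemes.

- **Exact capacity (Theorem 4.1).** Ratio $1-\epsilon$ is achievable in time $2^{(\log(N\Delta)/\epsilon)^{O(1)}}$.
- **Arbitrary penalties (Theorem 5.1).** If every item fits on its own, value $(1-\epsilon)\mathrm{OPT}$ is achievable with capacity $(1+\epsilon)c$ in time $2^{(\log N)^{O_\epsilon(1)}}$.

Section 2 shows that the dependence on $\Delta$ and the extra capacity cannot both be avoided, unless $\mathcal{NP}$ has quasi-polynomial algorithms. Under the hypothesis stated there, it also excludes polynomial time in the first result. Section 3 deals with the cancellation between rewards and penalties, and Sections 4 and 5 give the schemes. Section 6 matches the exponent of the lower bound. Whether the second scheme can be made polynomial remains open.

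Several tools are borrowed. Section 2 uses the consistency graph of [8], expander walks [1] and a subexponential reduction as in [16]. Testing equality by complementary weights appears in [7]. Section 4 builds on linear grouping [9] and Poisson approximation [15]. Section 5 uses job grouping [10] and the merging technique of [3]. Section 6 adapts multi-level range searching [2].

## 2 Non-approximation results

The *Almost-Exponential Time Hypothesis* (Almost-ETH) [16] states that for no $\gamma>0$ can 3SAT on $\nu$ variables be solved in time $O(2^{\nu^{1-\gamma}})$. We do not use the stronger ETH, which [16] reports to have been refuted.

**Theorem 2.1** *The following hold even if every item fits on its own and all items have the same rewards and penalty.*

*(a) For binary inputs and any $\epsilon>0$, there is no polynomial-time $n^{-1+\epsilon}$-approximation unless $\mathcal P=\mathcal{NP}$.*

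*(b) Let $0\le a<1$ and $0<\beta<(1-a)/2$. Under Almost-ETH, no algorithm with running time $2^{O((\log N)^{1+a})}$ has ratio $2^{-(\log N)^\beta}$, even for unary inputs.*

**Proof:** Let $f_1,\dots,f_n$ be partial maps from $\{1,\dots,J\}$ to $\{0,\dots,Q-1\}$. Two maps are *consistent* if they agree wherever both are defined. Let $\omega$ be the largest number of pairwise consistent maps, and let an integer $k\ge\omega$ be given. Put

$$
h=3J+1,\quad \mu=\frac1{16J^3k^4},\quad c=2(J+1)Q,\quad r_i=1,\quad \bar r_i=\frac1{2n},\quad d_i=2\mu^{-2h}.
$$

For each $j$ in the domain of $f_i$, item $i$ takes

- the *heavy* value $c/2+jQ-f_i(j)$ with probability $\mu^{h+j}$;
- the *light* value $c/2-jQ+f_i(j)$ with probability $\mu^{h-j}$.

Otherwise its weight is $0$. Two light values always fit together. A heavy value $(i,j)$ and a light value $(i',j')$ overflow exactly when $j>j'$, or when $j=j'$ and $f_{i'}(j)>f_i(j)$.

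Accept $\omega$ consistent items. An overflow requires three non-zero values, two heavy values, or a heavy and a light value with $j>j'$. There are at most $(2Jk)^3$ such combinations, each of probability at most $\mu^{2h+1}$. The expected penalty is at most $2k(2Jk)^3\mu=1$, so $\mathrm{OPT}\ge\omega-1$.

Conversely, take a first-stage set of value $v$, and a maximal matching of inconsistent pairs in it. Each pair overflows with probability at least $\mu^{2h}$. Its expected penalty is therefore at least $2$, which cancels its reward. Added items earn less than $1$. The unmatched items thus give at least $v-1$ consistent maps.

For (a), take a graph with $n$ vertices and $J$ edges, and put $Q=2$, $k=n$. The two endpoints of an edge map it to $0$ and $1$, respectively. Then $\omega$ is the independence number, which is $\mathcal{NP}$-hard to approximate within $n^{-1+\epsilon}$ [17].

For (b), we use the following consequence of Almost-ETH and the PCP theorem of [6] (see [16, Section 2]). For some $\epsilon_0>0$ and every $\gamma>0$, time $O(2^{m^{1-\gamma}})$ does not suffice to distinguish satisfiable 3SAT formulas with $m$ clauses from those in which at most $(1-\epsilon_0)m$ clauses can be satisfied.

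Walks on a constant-degree expander give an explicit list of $k=m2^{\Theta(\ell)}$ tuples of $\ell$ clauses, such that any set of at most $(1-\epsilon_0)m$ clauses contains at most $2^{-\Omega(\ell)}k$ of them [1]. Split the variables into $J=\lceil\sqrt m\rceil$ blocks of size at most $3J$, and let $Q=2^{3J}$. Create a partial map for each tuple and each assignment to the blocks it meets that satisfies its clauses.

Maps of the same tuple are inconsistent. Hence $\omega=k$ in the satisfiable case, and $\omega\le2^{-\Omega(\ell)}k$ in the other case. Also $n\le kQ^{3\ell}$. For $\ell=\lceil m^\lambda\rceil$, the unary instance has size and construction time $2^{O(m^{1/2+\lambda})}$. Choose

$$
\frac{\beta}{2(1-\beta)}<\lambda<\frac{1-a}{2(1+a)} .
$$

Then $(\log N)^\beta=o(\ell)$ and $(\log N)^{1+a}=O(m^{1-\gamma})$ for some $\gamma>0$. The assumed algorithm would distinguish the two cases too quickly. □

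## 3 Plans and cut-offs

From now on $1/\epsilon\ge100$ is an integer. It suffices to obtain errors $O(\epsilon)$ with absolute constants. Scale rewards and penalties so that $R=1\le\mathrm{OPT}$.

Scale the weights and $c$ to integers with $c\ge1/\epsilon$. Then add $i/(n+1)^2$ to $\chi_i$ and $\frac12$ to $c$. The same sets fit as before. All weights are now positive and different from $c$, and no two items share a possible weight. Let $N$ refer to this polynomially larger instance, and put

$$
L=\lceil\log_2(N\Delta/\epsilon)\rceil,\qquad\delta=2^{-10L},\qquad H=81L .
$$

A *rule* chooses a fitting set for every outcome. If it leaves out item $i$ with probability $\ell_i$, then the item earns $r_i-d_i\ell_i$ when accepted in the first stage, and $\bar r_i(1-\ell_i)\ge0$ otherwise. Both have the form $p(\theta-\ell_i)$. We call $(p,\theta)=(d_i,r_i/d_i)$ and $(\bar r_i,1)$ the *offers* of the item, and $p$ their *price*.

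The *class* of an offer with $p\in[\epsilon/n,\Delta]$ is the largest power $b$ of $1+\epsilon$ with $b\le p$. There are $C=O(L/\epsilon)$ classes. Let $\theta_{ib}$ be the largest $\theta$ among the offers of $i$ in class $b$.

A *plan* consists of disjoint sets $S_b$ of items having an offer in class $b$, and *cut-offs* $\tau_b<c$, each zero or a possible weight. For $i\in S_b$ put

$$
Y_i=\chi_i\mathbf 1[\chi_i\le\tau_b],\qquad a_i=\theta_{ib}-\mathbb P(\chi_i>\tau_b).
$$

The *gross value* of the plan is $A=\sum_b b\,a(S_b)$. Its *loss* $\mathcal L(y)$ is the expected minimum cost of removing items, at cost $b$ in class $b$, until the remaining $Y_i$ sum to at most $y$.

A plan yields a solution of value at least $A-\mathcal L(c)$. Indeed, pack its items except for the removed ones and those above their cut-off. With its better offer, item $i\in S_b$ earns at least $b(\theta_{ib}-\ell_i)$, whatever the sign of this number.

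For a list $M$ of weights, let $D(M)$ be the least number of entries whose removal makes it fit. It is attained by removing the heaviest entries. For a set $S$ with a common cut-off, write $\bar D(S)=\mathbb E\,D((Y_i)_{i\in S})$.

**Lemma 3.1** *Every set $S$ has a cut-off $\tau$ with the following properties.*

*(a) For each $i\in S$, the probability that $\chi_i>\tau$ and that $i$ fits together with all lighter items of $S$ is at most $\delta$.*

*(b) Let $M_1,\dots,M_q$ be the truncated weights $Y_i$ of distinct items of $S$, possibly selected depending on the outcome. Let $I\subseteq\{1,\dots,q\}$ be random, independent of the weights, and contain any two given indices with probability at most $\rho^2\le1$. Then*

$$
\mathbb E\,D(M_I)\le\rho^2H\,\mathbb E\,D(M)+n^2\delta .
$$

**Proof:** For $0\le x<c$ let

$$
Z(x)=\sum_{j\in S}\min\{1,\chi_j/(c-x)\}\,\mathbf 1[\chi_j<x].
$$

Among $0$ and the possible weights below $c$, let $\tau$ be the largest with $\mathbb EZ(\tau)\le40L$.

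(a) Condition on $\chi_i=x\in(\tau,c)$. Then $Z(x)$ has mean at least $40L-1$, while the event requires $Z(x)\le1$. Chernoff's bound gives the claim.

(b) Let $\varphi(y)=\min\{1,y/(c-\tau)\}$. At most one item can weigh exactly $\tau$, so $\sum_j\varphi(M_j)\le Z(\tau)+1$. By Chernoff's bound, this exceeds $H$ with probability at most $\delta$.

Fix the weights and remove the heaviest entries first. If $i$ is removed from $M_I$, it is also removed from $M$. Moreover, the other entries of $M_I$ then weigh more than $c-\tau$, so $\sum_{j\in I\setminus\{i\}}\varphi(M_j)\ge1$. Summing over the entries removed from $M$ gives

$$
\mathbb E_I\,D(M_I)\le\rho^2D(M)\sum_j\varphi(M_j).
$$

The right side never exceeds $n^2$, and (b) follows. □

The next lemma bounds the gross value. We may then give up a small fraction of it while losing little of the net value.

**Lemma 3.2** *Let each item of a set $U$ have a selected offer of price at most $\Delta$. Suppose a rule packs weight at most $y$ from $U$, where $y\in[0,c]$ is random and independent of the weights in $U$. If the selected offers earn $e$ in total, then there is a plan on items of $U$ such that all $a_i\ge0$, every class satisfies Lemma 3.1(b), and*

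$$
A-\mathbb E\,\mathcal L(y)\ge(1-\epsilon)e-2\epsilon,\qquad A\le8CH\cdot\mathrm{OPT}.
$$

**Proof:** Delete the items with negative earnings or with price below $\epsilon/n$. Sort the others into their classes $S_b$. Then

$$
\sum_b\sum_{i\in S_b}b(\theta_{ib}-\ell_i)\ge(1-\epsilon)e-\epsilon .
$$

In every class and outcome, replace the packed items by equally many lightest ones. This preserves the sum and the weight bound. With cut-offs from Lemma 3.1, part (a) gives

$$
\ell_i\ge\mathbb P(\chi_i>\tau_b)-\delta+\mathbb P(\chi_i\le\tau_b\text{ and }i\text{ is left out}).
$$

The items counted in the last term form a feasible removal in the definition of $\mathcal L(y)$. Since $n\Delta\delta\le\epsilon$, the first inequality follows. It is preserved when we delete the items with $a_i<0$. If $A<\mathbb E\mathcal L(y)$, we take the empty plan instead. Thus

$$
\sum_b b\bar D(S_b)\le\mathbb E\,\mathcal L(y)\le A .
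$$

Now use only class $b$, and keep each of its items independently with probability $\rho=1/(2H)$. Lemma 3.1(b) gives

$$
\mathrm{OPT}\ge\rho\, b\,a(S_b)-\rho^2H\,b\bar D(S_b)-1 .
$$

Summing over the classes yields $2C\cdot\mathrm{OPT}\ge\rho A/2$. □

## 4 An approximation scheme with exact capacity

**Theorem 4.1** *For independent weights, a first-stage decision of value at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{(\log(N\Delta)/\epsilon)^{O(1)}}$.*

Within a class, only the sorted list of weights matters. We show that a few statistics certify that one such list is dominated by another, entry by entry. This is why no extra capacity is needed.

For $0<p<1$ let $u_i(p)=\max\{u:\mathbb P(Y_i\ge u)\ge p\}$. To *peel* a set with base $g$, we do the following for $l=1,2,\dots$ up to a given depth. We remove a group of prescribed size, consisting of the remaining items with the largest $u_i(g^{-l})$. Let $v_l$ be the smallest of these quantiles in the group. Then

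$$
\mathbb P(Y_i\ge v_l)\ge g^{-l}\ \text{ in group } l,\qquad \mathbb P(Y_i>v_l)<g^{-l}\ \text{ whenever } u_i(g^{-l})\le v_l. \tag{1}
$$

Items that are never removed satisfy the second inequality for every $l$.

Given thresholds $\tau=t_0\ge t_1>\dots>t_{J+1}=0$, let $\hat Y_i$ be $Y_i$ rounded up to a threshold, and let $p_{ij}=\mathbb P(Y_i>t_{j+1})$. The *profile* of a set $B$ lists $\sum_{i\in B}p_{ij}$ and $\max_{i\in B}p_{ij}$ for $0\le j\le J$. The empty set has profile zero. A list is *dominated* by another if its non-zero entries can be matched to distinct entries of the other that are at least as large.

**Lemma 4.2** *Let $S$ have cut-off $\tau$ and values $a_i\ge0$, and let $1/\eta\ge100$ be an integer. There are disjoint sets $G,T\subseteq S$ and thresholds, each zero or a possible weight, such that:*

*(a) $|G|,J\le(L/\eta)^{O(1)}$ and $a(G\cup T)\ge(1-11\eta)a(S)$;*

*(b) if a set $B$ with cut-off $\tau$ has profile at most $1+\eta$ times that of $T$, then in a suitable coupling $(\hat Y_i)_{i\in B}$ is dominated by $(Y_i)_{i\in S\setminus G}$, except with probability $O(N\delta)$.*

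**Proof:** Put $k=30L/\eta^2$ and $\kappa=8k/\eta^2$. If $|S|\le10L\kappa/\eta$, take $G=S$, $T=\emptyset$ and $J=0$.

*A reserve.* Otherwise peel $S$ with base $2$, depth $10L$ and group size $\kappa/\eta$. Let $T_0$ be the set of items never removed. From each group, put the $\kappa$ items with smallest $a_i$ into a reserve, and the others into $G$. The reserve holds at most an $\eta$-fraction of the value of the groups.

Let $v=\max_l v_l$. By (1), $\mathbb P(Y_i>v)\le\delta$ for $i\in T_0$. If $v=0$, take $T=T_0$ and $J=0$. Otherwise define

$$
m(x)=\max\{2^{-l}:v_l\ge x\}\qquad(0<x\le v).
$$

Split the reserve into $\kappa$ blocks with one item from each group. By (1), the maximum of a block is at least $x$ with probability at least $m(x)$. Also $\mathbb P(Y_i\ge x)\le2m(x)$ for $i\in T_0$. To see this, take the least $l$ with $v_l\ge x$. The case $l=1$ is trivial, and otherwise (1) applies at $l-1$.

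Let $\mathcal X$ be an independent family consisting of $\kappa$ variables in $[0,v]$ with tail function $m$, and the variables $\min\{Y_i,v\}$ for $i\in T_0$. It can be coupled so as to be dominated by $(Y_i)_{i\in S\setminus G}$. With $\Lambda(x)=\sum_{X\in\mathcal X}\mathbb P(X\ge x)$, we have for $0<x\le v$

$$
\delta\le\Lambda(x)\le n,\qquad\mathbb P(X\ge x)\le2\Lambda(x)/\kappa\quad(X\in\mathcal X). \tag{2}
$$

*The thresholds.* Let $t_1=v$. Let $t_{j+1}$ be the largest $x>0$ with $\Lambda(x)\ge(1+\eta)\Lambda(t_j)$. If there is none, stop with $J=j$. Write $\Lambda_j=\Lambda(t_j)$ for $1\le j\le J$, and $\Lambda_0=0$. Then

$$
J\le\min\{N,\,9L/\eta\},\qquad\Lambda_j-\Lambda_{j-1}\ge\eta\Lambda_j/2 .
$$

Considering $x$ slightly above $t_{j+1}$ gives, for $j\ge1$,

$$
\sum_{i\in T_0}p_{ij}\le(1+\eta)\Lambda_j,\qquad\max_{i\in T_0}p_{ij}\le4\Lambda_j/\kappa .
$$

*The set $T$.* Keep each item of $T_0$ independently with probability $1-10\eta$. For $j\ge1$, the sum of the kept $p_{ij}$ has mean at most $(1-9\eta)\Lambda_j$ and variance at most $5\Lambda_j^2/\kappa$. By Chebyshev's inequality, all these sums are at most $(1-8\eta)\Lambda_j$, except with probability $5J/(\kappa\eta^2)\le\eta$.

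For each item, the probability that it is kept and all these bounds hold is thus at least $1-11\eta$. Hence some $T$ satisfies the bounds and has $a(T)\ge(1-11\eta)a(T_0)$. This proves (a).

*The coupling.* A set $B$ as in (b) has $p_{i0}\le2\delta$ for its items and, for $j\ge1$,

$$
\sum_{i\in B}p_{ij}\le(1-7\eta)\Lambda_j,\qquad\max_{i\in B}p_{ij}\le5\Lambda_j/\kappa .
$$

Except with probability $2n\delta$, no $Y_i$ with $i\in B$ exceeds $t_1$. Let $\nu_B(j)$ count the $i\in B$ with $Y_i>t_{j+1}$, and let $\nu_{\mathcal X}(j)$ count the $X\in\mathcal X$ with $X\ge t_j$. It suffices to achieve $\nu_B(j)\le\nu_{\mathcal X}(j)$ for all $j\ge1$.

If $\Lambda_j>k$, Chernoff's bounds give $\nu_B(j)\le(1-\eta)\Lambda_j\le\nu_{\mathcal X}(j)$ except with probability $2\delta$. This holds in any coupling. For the indices with $\Lambda_j\le k$, we compare both sides with a unit-rate Poisson process $\Pi$.

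Give each $i\in B$ its own unit-rate Poisson process. Realize the nested events $Y_i>t_{j+1}$ as the presence of a point in $[0,-\ln(1-p_{ij})]$. For our indices $p_{ij}\le\eta$, so these lengths sum to at most $(1-\eta)\Lambda_j$. Superposing the processes gives a coupling in which, simultaneously for these $j$,

$$
\nu_B(j)\le\Pi((1-\eta)\Lambda_j). \tag{3}
$$

Next give each $X\in\mathcal X$ an independent clock that rings once. Its rate is constant on each interval $(\Lambda_{j-1},\Lambda_j]$ and integrates to $\mathbb P(X\ge t_j)$ over $[0,\Lambda_j]$. The rates sum to $1$, and by (2) each is at most $4/(\eta\kappa)$.

The clock has rung by time $\Lambda_j$ with probability $1-e^{-\mathbb P(X\ge t_j)}\le\mathbb P(X\ge t_j)$. We can therefore couple it with $X$ so that, for all $j$, ringing by time $\Lambda_j$ implies $X\ge t_j$.

While fewer than $2k$ clocks have rung, the others have total rate at least $1-8k/(\eta\kappa)=1-\eta$. Thin their rings to rate exactly $1-\eta$, and continue the thinned process independently after the $2k$-th ring. This gives a coupling with

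$$
\nu_{\mathcal X}(j)\ge\min\{2k,\ \Pi((1-\eta)\Lambda_j)\}. \tag{4}
$$

Glue the couplings (3) and (4) along $\Pi$. Since $\mathbb P(\Pi(k)>2k)\le e^{-k/3}\le\delta$, part (b) follows. □

**Underlying algorithm:** Put $\eta=\epsilon/(CH)$. A *guess* fixes, for each class, a cut-off, thresholds and a set $G_b$, with the size bounds of Lemma 4.2. The sets $G_b$ are disjoint. There are $2^{(L/\epsilon)^{O(1)}}$ guesses.

For each guess, process the other items in a fixed order. An *assignment* puts each of them into at most one set $B_b$, in a class where it has an offer. The *state* records the profiles of all $B_b$. After each step, its non-zero entries are rounded up to powers of $1+\eta/(2n)$.

These entries lie between $2^{-N}$ and $2n$, so there are $2^{(L/\epsilon)^{O(1)}}$ states. Assignments with the same final state have profiles within a factor $1+\eta$. Dynamic programming finds, for each final state, an assignment whose plan $(G_b\cup B_b,\tau_b)$ has the largest gross value $A'$.

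Let $\hat{\mathcal L}(y)$ be the loss of this plan when the items of the $B_b$ weigh $\hat Y_i$. An optimal removal depends only on the weights in the $G_b$ and on the numbers of other items of each class and rounded weight. The joint law of these data has $2^{(L/\epsilon)^{O(1)}}$ entries and is computed by convolution. Enumerating the removals gives $\hat{\mathcal L}(y)$ exactly.

Among items of $B_b$ with equal rounded weight, remove those of smallest index. Then each $\ell_i$ is computed in the same way, by counting the items before and after $i$ separately. This tells us which offer each item should use. Output the solution with the largest $A'-\hat{\mathcal L}(c)$, which is a lower bound on its value.

**Lemma 4.3** *Consider a plan given by Lemma 3.2, with gross value $A$ and loss $\mathcal L$. There are a guess and an assignment, using only its items and of gross value at least $A-O(\epsilon)\mathrm{OPT}$, such that every assignment with the same final state has $\hat{\mathcal L}(y)\le\mathcal L(y)+O(\epsilon)$ for all $y\ge0$.*

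**Proof:** Apply Lemma 4.2 to each $S_b$ and assign the sets $T_b$. The gross value falls by at most $11\eta A\le88\epsilon\,\mathrm{OPT}$.

Let $(B_b)$ have the same final state. Couple $B_b$ with $S_b\setminus G_b$ by Lemma 4.2(b), independently for each class, and give the $G_b$ identical weights on both sides. Both marginals are correct, since the sets within each plan are disjoint.

When all dominations hold, a removal for the given plan induces one of no greater cost for the new plan: remove the items whose partners are removed. Failure has probability $O(CN\delta)$ and costs at most $n\Delta$. It contributes $O(\epsilon)$. □

**Proof of Theorem 4.1:** Apply Lemma 3.2 to an optimal solution, with $y=c$ and $e=\mathrm{OPT}$. By Lemma 4.3, one of the computed plans has $A'-\hat{\mathcal L}(c)\ge(1-O(\epsilon))\mathrm{OPT}$. □

## 5 An approximation scheme for arbitrary penalties

**Theorem 5.1** *Suppose that the weights are independent and every item fits on its own. For every fixed $\epsilon>0$, a deterministic algorithm with running time $2^{(\log N)^{O_\epsilon(1)}}$ finds a first-stage decision whose value at capacity $(1+\epsilon)c$ is at least $1-\epsilon$ times the optimum at capacity $c$.*

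**Proof:** Here $\max_i r_i=R=1$. We assume $\epsilon$ is sufficiently small and put $\zeta=\epsilon^2$. Lemmas 3.2 and 4.3 use $\Delta$ only as a bound on the prices admitted to plans. We now choose this bound ourselves and treat larger penalties separately.

*Step 1: separating the large penalties.* Fix an optimal solution. Every item has non-negative earnings in it. Let $M=(n/\epsilon)^3$. For some $j\in\{0,\dots,1/\epsilon-1\}$, the accepted items with $M^j<d_i<M^{j+1}$ earn at most $\epsilon\,\mathrm{OPT}$. Discard them and put $\Delta=M^j$. The algorithm tries every $j$. Note that $L=O_\epsilon(\log N)$.

Let $P$ be the set of accepted items with $d_i\ge M\Delta$, and let $W=\chi(P)$. Let $\Phi_x(P)$ be the (random) least penalty for reducing $P$ to weight at most $x$. The earnings of $P$ lie between $0$ and $r(P)-\mathbb E\Phi_c(P)$.

Each $i\in P$ has $\ell_i\le1/(M\Delta)$. So the rule leaves out an item of $P$ with probability at most $n/(M\Delta)$. In particular, $\mathbb P(W>c)\le n^{-2}$. Whenever an item of $P$ is left out, pack no item outside $P$. This costs at most $\epsilon$ in expectation, and the items outside $P$ now use capacity at most $(c-W)^+$. Lemma 3.2 gives a plan disjoint from $P$ with

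$$
r(P)-\mathbb E\Phi_c(P)+A-\mathbb E\,\mathcal L((c-W)^+)\ge(1-O(\epsilon))\mathrm{OPT}. \tag{5}
$$

*Step 2: controlling cancellation in $P$.* Scan $P$ by non-increasing penalty. Let $d^*$ be the penalty of the first item at which the total weight exceeds $c$, or $0$ if there is none. Then $d^*\le\Phi_c(P)\le nd^*$.

The weight up to and including this item is at most $2c$. Hence $W>3c$ requires the later items to weigh more than $c$, which has conditional probability at most $n^{-2}$. Since $W\le nc$, we obtain

$$
\mathbb E[W\Phi_c(P)]\le3c\,\mathbb E\Phi_c(P)+c\,\mathbb Ed^*\le4c\,r(P).
$$

Form $I$ by keeping each item of $P$ independently with probability $\rho=\epsilon/8$. When $\chi(I)>(1+\epsilon)c$, remove from $I$ the items removed in $\Phi_c(P)$. Such an item is charged only if it is in $I$ and the rest of $I$ weighs more than $\epsilon c$. Given the weights, this has probability at most $\rho^2W/(\epsilon c)$, by Markov's inequality.

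Thus $\mathbb E\Phi_{(1+\epsilon)c}(I)\le\rho\,r(P)/2$. Some fixed $I$ therefore has

$$
r(I)-\tfrac32\,\mathbb E\Phi_{(1+\epsilon)c}(I)\ge\epsilon\,r(P)/32 .
$$

If $r(P)\ge32\,\mathrm{OPT}/\epsilon$, replace $P$ by $I$ and the plan by the empty plan. Otherwise $\zeta\,\mathbb E\Phi_c(P)=O(\epsilon)\mathrm{OPT}$, and we keep (5).

Rescale the weights so that $(1+\epsilon)c=1$. In both cases, for any prescribed absolute constant in $O(\zeta)$,

$$
r(P)-(1+O(\zeta))\,\mathbb E\Phi_1(P)+A-\mathbb E\,\mathcal L((1-W)^+)\ge(1-O(\epsilon))\mathrm{OPT}. \tag{6}
$$

*Step 3: encoding the event $\Phi_1\le z$.* In this step and the next, $P$ is any set of items with penalties at least $M\Delta$. A *level* is a number $z=(1+\zeta)^t$ with $t=0,1,\dots$ Put $\gamma=\zeta^3$.

At level $z$, an item with realized weight $x$ and scaled penalty $p=d_i/z$ is encoded by a vector of dimension $O_\epsilon(1)$, with at most one non-zero coordinate. The first applicable case is used.

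1. If $p\le\zeta/n$, the vector is zero.
2. If $p>1$ or $x\le\zeta p$, put $x$ in the coordinate "kept weight".
3. If $p\le\zeta x$, put $p$ in the coordinate "removed penalty".
4. Otherwise round $p/x$ up to a power of $1+\zeta$. There are $O(\zeta^{-2})$ such ratios. If $x<\gamma$, put $x$ in a *fluid* coordinate for this ratio. If $x\ge\gamma$, round $x$ up in the same way, and put $1$ in a *counting* coordinate for this weight and ratio.

Let $V^z$ be the sum of these vectors over $P$.

Call a non-negative vector *splittable* if its counts are integers and the contents of its case 4 coordinates can be divided into kept and removed parts, so that the total kept weight and the total removed penalty are both at most $1+5\zeta$. Here counts are divided integrally, fluids are divided fractionally, and the rounded data are used.

Call a vector *admissible* if it is at most $v+\gamma\mathbf 1$ for some splittable $v$. Splittable vectors are bounded in terms of $\epsilon$. Admissibility can thus be tested by enumeration and linear programming. We claim that

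$$
\Phi_1(P)\le z\ \Rightarrow\ V^z\text{ is splittable},\qquad V^z\text{ is admissible}\ \Rightarrow\ \Phi_{1+O(\zeta)}(P)\le(1+O(\zeta))z. \tag{7}
$$

For the first implication, start from an optimal removal. It keeps all items with $p>1$. Keeping the other items of case 2 adds weight at most $\zeta$. Removing all items of case 3 adds scaled penalty at most $\zeta$. Rounding costs a factor at most $(1+\zeta)^2$.

For the second, follow the split of $v$. The counts of $V^z$ do not exceed those of $v$, as both are integers. In each fluid, remove items for as long as the removed share permits. The kept share is then exceeded by at most $2\gamma$, which totals $O(\zeta)$. Finally, removing all items of case 1 costs at most $\zeta z$.

*Step 4: estimating the penalty with little memory.* Place all $n$ items, by non-increasing penalty, at the leaves of a balanced binary tree. Items outside $P$ contribute zero. Add the vectors along the tree. At every node, including the leaves, round non-zero coordinates up to the grid $\{(\xi/n)(1+\xi)^t:t\ge0\}$. The result satisfies

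$$
V^z\le\hat V^z\le(1+\xi)^{\lceil\log_2n\rceil+1}(V^z+\xi\mathbf 1).
$$

Define $\hat W$ from the weights of $P$ in the same way. Choose $\xi=\Theta_\epsilon(1/\log 2n)$ so that $\hat V^z\le V^z+\gamma\mathbf 1$ whenever $V^z$ is splittable, and $\hat W\le W+\gamma$ whenever $W\le1$.

The vector at a node has $(\log N)^{O_\epsilon(1)}$ possible values. We tabulate its law from the tables of the two children, rounding non-zero masses up to powers of $1+\delta/(4n)$. Each mass takes $O(L)$ bits. Every mass in the root table is between $1$ and $1+\delta$ times the true one.

Let $q_z$ be the tabulated mass of the inadmissible vectors. By (7),

$$
\mathbb P\big(\Phi_{1+O(\zeta)}(P)>(1+O(\zeta))z\big)\le q_z\le(1+\delta)\,\mathbb P(\Phi_1(P)>z).
$$

For $X\ge0$, the sum of $\zeta z$ over the levels $z<X$ lies between $X-1$ and $(1+\zeta)X$. Non-zero penalties are at least $M\ge2/\zeta$. So, with a suitable factor, $F(P)=(1+O(\zeta))\sum_z\zeta z\,q_z$ satisfies

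$$
\mathbb E\Phi_{1+O(\zeta)}(P)\le F(P)\le(1+O(\zeta))\,\mathbb E\Phi_1(P). \tag{8}
$$

Only polynomially many levels contribute to this sum.

We can accumulate $F(P)$ in one pass over the leaves. For each level, we keep only the tables of the $O(\log n)$ maximal completed subtrees. At item $i$ there are three kinds of levels.

- If $z<d_i$, all items of $P$ seen so far fall under case 2. These levels share the tables of $\hat W$, which we store once.
- If $z\ge nd_i/\zeta$, all remaining items contribute zero. We finish computing $q_z$, charge it, and forget the level.
- The other $O_\epsilon(\log 2n)$ levels have their own tables.

After the last item we charge all remaining levels, and retain the root table of $\hat W$. At any time the stored tables take $(\log N)^{O_\epsilon(1)}$ bits.

*Step 5: the algorithm.* Run the dynamic program of Section 4 in this order, and add the stored tables to its state. An item outside the $G_b$ with $d_i\ge M\Delta$ now has the further option of joining a set $P'$. For each final state, maximize $r(P')-F(P')+A'$. This objective is a sum of terms determined by the individual transitions, so the running time is as claimed.

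Let $\hat W'$ be the rounded weight of $P'$, and put $y'=(1+\gamma-\hat W')^+$. For each computed solution, find the exact law of $\hat W'$ by convolution. Output the solution with the largest score

$$
r(P')-F(P')+A'-\mathbb E\,\hat{\mathcal L}(y').
$$

This solution accepts $P'$, reduces it to weight $1+O(\zeta)$, and packs the plan into capacity $y'$, with offers chosen as in Section 4. Since $\hat W'\ge\chi(P')$, the total weight is at most $1+O(\zeta)=(1+O(\epsilon))c$. By (8), its value is at least its score.

Finally, consider the final state reached by the set $P$ of (6) together with the assignment of Lemma 4.3. The solution computed for this state has the same root table. Hence the laws of $\hat W'$ and $\hat W$ differ by at most $\delta$ in total variation. Also $(1+\gamma-\hat W)^+\ge(1-W)^+$ and $\hat{\mathcal L}\le n\Delta$. Lemma 4.3 gives

$$
\mathbb E\,\hat{\mathcal L}(y')\le\mathbb E\,\mathcal L((1-W)^+)+O(\epsilon).
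$$

By (6), (8) and the optimality of the dynamic program, the score is at least $(1-O(\epsilon))\mathrm{OPT}$. The perturbation in Section 3 changed the capacity by a factor at most $1+\epsilon$, which completes the proof. □

## 6 Approximation in less time

**Theorem 6.1** *For independent weights and any integer $1\le s\le\log_2(N\Delta)$, a deterministic algorithm with running time $(N\Delta)^{O(s)}$ achieves, at exact capacity, the ratio*

$$
(\log(N\Delta))^{-O(1)}\;2^{-O\left(\sqrt{\log(N\Delta)/s}\right)}.
$$

For unary inputs and fixed $0\le a<1$, time $2^{O((\log N)^{1+a})}$ thus gives ratio $2^{-O((\log N)^{(1-a)/2})}$. The exponent in Theorem 2.1(b) is therefore optimal.

**Lemma 6.2** *Given $n$ points $u_i\in\mathbb R^{sh}$, one can list in time $(2s)^{O(sh)}n^{O(s)}$ a family of index sets such that, for every $v$, the set $\{i:u_i\le v\}$ is a union of at most $4^h$ members.*

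**Proof:** Split the coordinates into $h$ groups of size $s$, and let $f=\lceil2n^{1/h}\rceil$. We describe a recursion on an index set $V$ and a current group.

In each coordinate $j$ of the group, take as cuts the values of rank $\lceil t|V|/(sf)\rceil$ for $1\le t\le sf$, together with $\pm\infty$. At most $|V|/(sf)$ points lie strictly between consecutive cuts. Let $v_j^-\le v_j<v_j^+$ be consecutive cuts, and define

$$
V'=\{i\in V:u_{ij}\le v_j^-\text{ for all }j\},\qquad V''=\{i\in V:v_j^-<u_{ij}<v_j^+\text{ for some }j\},
$$

where $j$ ranges over the group. Every point of $V$ below $v$ lies in $V'\cup V''$, and $|V''|\le|V|/f$.

Recurse on $V'$ with the next group and on $V''$ with the same group. Discard empty sets, and output those that have passed all groups. The depth is at most $2h$, so there are at most $4^h$ outputs. Their union is $\{i:u_i\le v\}$.

As $v$ varies, a call has at most $2(sf+1)^s$ possible children. Exploring all of them lists the family in the stated time. □

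**Proof of Theorem 6.1:** Fix $\epsilon=1/100$ and put

$$
g=2^{\lceil\sqrt{L/s}\rceil},\qquad h=10\lceil\sqrt{L/s}\rceil,\qquad w=10Lg,\qquad\Gamma=512H(shw)^2 .
$$

Note that $g^{-sh}\le\delta$.

*Underlying algorithm.* Try every class $b$, every cut-off $\tau$, and every power of two $\alpha\in[1/(8Cn\Delta),1]$. Let $U$ be the set of items with an offer in class $b$ and with $a_i\ge\alpha$. Apply Lemma 6.2 to the points $(u_i(g^{-l}))_{l\le sh}$ for $i\in U$. The candidates are the singletons of $U$ and the initial segments of the listed sets.

Prices in class $b$ lie in $[b,2b]$. Hence a candidate $T$, using these offers, has value at least $b(\alpha|T|-2\bar D(T))$. Moreover,

$$
\bar D(T)=\sum_{i\in T}\sum_{x>0}\mathbb P(Y_i=x)\;\mathbb P\Big(\sum_{j\in T\setminus\{i\}}Y_j\mathbf 1[Y_j<x]>c-x\Big).
$$

By [14], the probability that a sum of independent integer variables is at most a given number has a deterministic fully polynomial approximation scheme with relative error. After scaling and reflecting the variables, it yields $\tilde D\in[\bar D(T),2\bar D(T)]$. Output the candidate with the largest score $b(\alpha|T|-2\tilde D)$.

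*Analysis.* By Lemma 3.2, some class has $b(a(S_b)-\bar D(S_b))\ge\mathrm{OPT}/(2C)$. Write this quantity as $b\sum_i(a_i-\ell_i')$, where $\ell_i'$ is the probability that $i$ is removed when the largest $Y_j$ are removed first.

Items with $a_i<1/(4Cn\Delta)$ contribute at most $\mathrm{OPT}/(4C)$. The others fall into $O(L)$ ranges $[\alpha,2\alpha)$. The range with the largest contribution is a set $S$ of $k$ items with

$$
b\alpha k=\Omega(\mathrm{OPT}/L^2),\qquad\bar D(S)\le\sum_{i\in S}\ell_i'\le2\alpha k .
$$

If $k<\Gamma$, a singleton achieves the claimed ratio. Otherwise let $q=\lfloor k/(2shw)\rfloor\ge k/(4shw)$. Peel $S$ with base $g$, depth $sh$ and group size $qw$.

At least $k/2$ items remain, and their points lie below $(v_l)_l$. By Lemma 6.2, some candidate $T$ has all its points below $(v_l)_l$ and has size $k'$ with

$$
\frac{k}{2\max\{4^h,\Gamma\}}\le k'\le\frac k\Gamma\le q .
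$$

Form $q$ disjoint blocks with $w$ items from each group, and let $M_1,\dots,M_q$ be their maximum truncated weights. We claim that, for all $i\in T$, all blocks $t$ and all $x\ge0$,

$$
\mathbb P(Y_i>x)\le\mathbb P(M_t>x)+\delta .
$$

Take the least $l$ with $v_l>x$, and use (1).

- If there is no such $l$, the left side is at most $g^{-sh}\le\delta$.
- If $l=1$, then $\mathbb P(M_t>x)\ge1-e^{-w/g}\ge1-\delta$.
- If $l\ge2$, then $\mathbb P(Y_i>x)\le g^{1-l}\le1-e^{-wg^{-l}}\le\mathbb P(M_t>x)$.

The quantile coupling, with the uniform variable shifted by $\delta$ modulo $1$, now gives $Y_i\le M_t$ except with probability $\delta$. Match $T$ to a uniformly random set of $k'$ blocks. Since $\mathbb E D(M)\le\bar D(S)$, Lemma 3.1(b) gives

$$
\bar D(T)\le(k'/q)^2H\cdot2\alpha k+2n^2\delta\le\frac{\alpha k'}{16}+\frac{\alpha}{16}\le\frac{\alpha k'}8 .
$$

So $T$ has score at least $b\alpha k'/2\ge L^{-O(1)}2^{-O(\sqrt{L/s})}\,\mathrm{OPT}$. □
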